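# Learning from Saturated Preferences Costs $B^{\tilde\Theta(\log B)}$ Planning Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Bradley–Terry model, a comparison between actions with very different rewards is almost deterministic. As a result, the known regret bounds for learners that reach a large action set through a linear optimization oracle grow exponentially with the reward scale $B$. We determine how many oracle calls it takes to remove this dependence, up to powers of $\log\log B$ in the exponent. For linear contextual dueling bandits in dimension $d$, we give a randomized algorithm with regret $\tilde O(d^{3/2}\sqrt T+dB^{3/2}\sqrt T+d^3B)$. It makes $\exp(\log^2B\cdot(\log\log B)^{O(1)})\log T$ calls per round, whatever the dimension. Conversely, a learner with $\exp(c\log^2B)$ calls suffers linear regret for $\exp(B^{0.99})$ rounds, even on a fixed action set. A nearly identical bound holds for running time under the randomized Exponential Time Hypothesis. We obtain the same exponent for optimization from noiseless comparisons.

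## 1 Introduction

A system trained from preferences often has too many actions to list, such as routes, matchings or trajectories. What it has is a planner, which returns the best action for any proposed linear reward. Randomized exploration suits this interface, since the learner can perturb its reward estimate and pass the result to the planner.

The resulting guarantees depend polynomially on the inverse slope $\kappa$ of the preference link (Wu & Sun, 2024; Schlaginhaufen et al., 2025). For Bradley–Terry feedback with rewards in $[-B,B]$, we have $\kappa=e^{\Theta(B)}$. The bounds therefore deteriorate exponentially as the annotator becomes more reliable. Recent analyses remove $\kappa$ from the leading term, but they use stronger optimization primitives and keep an exponential additive term (Di et al., 2025; Zhang et al., 2026).

We ask *how much planning is needed to make the whole regret polynomial in the reward scale*. The answer is $\exp((\log B)^{2+o(1)})$ calls. Our contributions are as follows.

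1. We give an algorithm for adversarial action sets whose regret contains no exponential term. It makes $B^{\tilde O(\log B)}\log T$ oracle calls per round (Theorem 2). To our knowledge, no previous regret bound in this oracle model was subexponential in $B$.

2. We show that $B^{\Omega(\log B)}$ calls are necessary (Theorem 3). Under the randomized Exponential Time Hypothesis, nearly the same barrier holds when the learner is given the planner's code (Theorem 4).

3. For noiseless comparisons, we find an $\varepsilon$-optimal action with $(d/\varepsilon)^{\tilde O(\log(d/\varepsilon))}$ calls, and show that this exponent is also tight (Theorem 5).

Both algorithms rest on one sampling theorem (Theorem 1). Given only the order of some known actions, it draws a reward that keeps them all below the incumbent and, with nearly the best possible probability, is optimistic about an unknown action.

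## 2 Comparison to prior work

**Preference learning with a planner.** Wu & Sun (2024) adapt linear Thompson sampling (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017) to preferences by proving optimism relative to a comparator fixed before the noise is drawn. We use that device in Appendix B. Schlaginhaufen et al. (2025) obtain regret $\tilde O(\sqrt{\kappa d^3T})$ from an RL oracle, and Wang et al. (2023) give a PAC reduction that is polynomial in $\kappa$. These works allow stochastic dynamics, which we exclude for a reason given in Section 3.

**Saturation.** Local curvature removes $\kappa$ from the leading term in logistic bandits (Faury et al., 2020) and dueling bandits (Di et al., 2025). Zhang et al. (2026) prove the bound $\tilde O(d\sqrt{BT}+d^2B^2\kappa^2)$ for linear rewards, by maximizing jointly over actions and a confidence set. Chen et al. (2025) avoid exponential sample complexity by optimizing an exploratory objective over a policy class. Neither primitive is a linear optimization.

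**Noiseless comparisons.** Building on Kane et al. (2017), Cohen-Addad et al. (2025) show that $\tilde O(n^2)$ comparisons suffice to optimize over any subset of $\{0,1\}^n$. Their efficient algorithms need a certification oracle or a specific combinatorial structure. Theorem 5 needs only linear optimization. Our hard action sets are not Boolean.

**Borrowed tools.** The sampler uses the dyadic representation of prefix sums from private counting (Dwork et al., 2010) and iterative reweighting (Clarkson, 1995). Its analysis uses a critical radius in the style of Mettu & Plaxton (2003), exponentially shifted clustering (Miller et al., 2013, 2015), and smooth partitions of unity (Lee & Naor, 2005). The estimator is an online Newton step (Hazan et al., 2007) with uncertainty weights (He et al., 2022). The lower bound uses the mistake tree for thresholds (Littlestone, 1988).

## 3 Preliminary

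**Notations.** We write $\|x\|_\Lambda^2=x^\top\Lambda x$ and $\sigma(s)=1/(1+e^{-s})$. The notation $\tilde O$ hides logarithmic factors, so $\tilde O(\log B)$ hides powers of $\log\log B$. Throughout, $B\ge16$ and $d,T\ge2$.

An unknown $\theta^\star\in\mathbb R^d$ satisfies $\|\theta^\star\|_2\le B$. In round $t$, an adaptive adversary picks a nonempty compact subset $\mathcal X_t$ of the unit ball. The learner accesses it through an oracle
$$\mathrm{Opt}(u)\in\arg\max_{x\in\mathcal X_t}\langle u,x\rangle .$$
It plays two actions $x_t,x_t'$ returned by the oracle and observes $o_t\sim\mathrm{Bernoulli}(\sigma(\langle\theta^\star,x_t-x_t'\rangle))$. Its regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(2\max_{x\in\mathcal X_t}\langle\theta^\star,x\rangle-\langle\theta^\star,x_t\rangle-\langle\theta^\star,x_t'\rangle\Big).$$

This covers planning in a deterministic system, where $\mathcal X_t$ holds the features of the trajectories from the current initial state. With stochastic dynamics, exponential dependence on $B$ is unavoidable. Suppose one policy earns an unknown $r\in\{-1,1\}$ and another earns $\pm B$ with equal probability. Every comparison that depends on $r$ has a gap of at least $B-1$, so identifying the better policy takes $e^{\Omega(B)}$ comparisons.

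## 4 A randomized algorithm for Bradley–Terry feedback

### 4.1 Algorithm

The learner can measure small reward differences, but for large ones it sees only the sign. It therefore arranges known actions in a *ladder*, whose rungs have well-separated estimated rewards. To discover a new action, it must query a reward under which no rung beats the incumbent. The following theorem supplies such rewards.

**Theorem 1 (Sampling from order information).** *Let $\mu\in\mathbb R^d$ and $\Lambda\succ0$, and let $g_1,\dots,g_k$ be affine functions on $\mathbb R^d$, with $0\le k\le2B$. Define*
$$K=\{\theta:\ \|\theta-\mu\|_\Lambda\le1,\ \ 4\le g_1(\theta)\le\dots\le g_k(\theta)\le2B\}.$$
*There is a randomized procedure $\mathsf{Perturb}(\mu,\Lambda,g)$ with the following property. For every $\theta^\star\in K$ and $z\in\mathbb R^d$, with probability at least*
$$q=\exp\big(-O(\log^2B\,(\log\log B)^{20})\big),$$
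*its output $u$ satisfies*

- *(i) $\|u-\mu\|_\Lambda\le\rho$, where $\rho=O(\sqrt d\log^{19}B)$;*
- *(ii) $g_j(u)\ge2$ for all $j$;*
- *(iii) $\langle u,z\rangle\ge\langle\theta^\star,z\rangle$.*

Appendix A defines the procedure and proves the theorem. We call a sample *admissible* if it satisfies (i) and (ii), which the learner can check.

For estimation, let $\iota=d\ln(1+4B^2T)$ and $\beta^2=1+9\iota+49\ln T$. Start from $\mu_1=0$ and $\Sigma_1=I/B^2$, and define the width $\mathrm{wd}_t(z)=\beta\|z\|_{\Sigma_t^{-1}}$. After playing $z_t=x_t-x_t'$, set
$$f_t=\frac{\sigma(\langle\mu_t,z_t\rangle)-o_t}{\max\{1,\mathrm{wd}_t(z_t)\}}\,z_t,\qquad \Sigma_{t+1}=\Sigma_t+f_tf_t^\top,\qquad \mu_{t+1}=\Pi\big(\mu_t-3\Sigma_{t+1}^{-1}f_t\big).\tag{1}$$
Here $\Pi$ projects onto the Euclidean ball of radius $B$ in the norm $\|\cdot\|_{\Sigma_{t+1}}$. Finally, let $G=2\iota\beta^2$, $\gamma=\min\{1,\sqrt{BG/T}\}$ and $M=\lceil q^{-1}\ln((2B+1)T)\rceil$.

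**Algorithm 1 (Ladder sampling, round $t$).**

1. Let $a_0=\mathrm{Opt}(\mu_t)$ and $\mathrm{gap}(x)=\langle\mu_t,a_0-x\rangle$. Start with no rungs. The rungs $a_1,\dots,a_k$ are always sorted by increasing gap.
2. Draw $M$ samples from $\mathsf{Perturb}(\mu_t,\Sigma_t/\beta^2,g)$, where $g_j(\theta)=\langle\theta,a_0-a_j\rangle$. Let $\mathcal Y$ consist of $a_0$ and the actions $\mathrm{Opt}(u)$ for all admissible samples $u$.
3. If some $x\in\mathcal Y$ has $\mathrm{gap}(x)\ge5$, take one such $x$.
   - If a rung $a_j$ has $|\mathrm{gap}(x)-\mathrm{gap}(a_j)|<1$, play $(x,a_j)$. This is a *tie round*.
   - Otherwise insert $x$ as a rung and return to step 2.
4. If there is no such $x$, toss a coin that lands heads with probability $\gamma$.
   - On heads, provided $k\ge1$, play $(a_{j-1},a_j)$ for a uniform $j\in\{1,\dots,k\}$. This is a *test round*.
   - Otherwise play $(a_0,x)$, where $x\in\mathcal Y$ maximizes $\mathrm{wd}_t(a_0-x)$.
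5. Observe $o_t$ and apply (1).

### 4.2 Analysis

**Theorem 2.** *Algorithm 1 makes $\exp(O(\log^2B(\log\log B)^{20}))\log T$ oracle calls per round and satisfies*
$$\mathbb E[\mathrm{Regret}_T]=\tilde O\big(d^{3/2}\sqrt T+dB^{3/2}\sqrt T+d^3B\big).$$

The proof is in Appendix B. The next result, proved in Appendix C, shows that the factor $\log^2B$ cannot be reduced.

**Theorem 3.** *For every $\nu\in(0,1)$ there is $c>0$ such that the following holds for all large $B$ and all $T\le\exp(B^{1-\nu})$. Every learner making at most $\exp(c\log^2B)$ oracle calls in total has $\mathbb E[\mathrm{Regret}_T]\ge B^{1-\nu}T$ on some instance with $d\le B$ and a fixed finite action set.*

Taking $T$ to be a large power of $B$ shows that any regret bound $\mathrm{poly}(d,B)\,T^{1-\Omega(1)}$ requires $B^{\Omega(\log B)}$ calls per round.

**Why the exponent is two.** We outline the proof of Theorem 1. A monotone sequence is a sum of jumps, and each jump is a path in a binary tree of depth about $\log B$. We can afford to guess roughly one path for each of the $\log B$ reward scales, so we would like to keep a few paths and magnify them. However, the resulting sequence need not come from any reward parameter, and projecting it back may violate (ii).

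We show that the projection does little harm if paths that it couples strongly are magnified by similar amounts. Such paths are cheap to guess together, because each row of a projection matrix has few large entries. The proof turns this tradeoff into a decomposition with smooth, cheaply described pieces. Gaussian noise covers the remainder.

**Running time.** In real arithmetic, one draw from $\mathsf{Perturb}$ takes $\mathrm{poly}(d,B)$ operations and one convex quadratic program. The total work is thus $\mathrm{poly}(d,T)\,B^{\tilde O(\log B)}$. This is nearly optimal under the randomized Exponential Time Hypothesis (rETH), which rules out bounded-error algorithms for $n$-variable 3-SAT with running time $2^{o(n)}$.

**Theorem 4.** *Assume rETH. There is an explicitly described family of action sets, with polynomial-time linear optimization, for which no learner has both expected regret $\mathrm{poly}(d,B)\,T^{1-\Omega(1)}$ and running time $\mathrm{poly}(d,T)\exp(o(\log^2B/\log\log B))$. The learner may read the description and play any feasible action.*

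## 5 A cutting-plane algorithm for noiseless feedback

Now fix one action set and let $\|\theta^\star\|_2\le1$. A comparison returns the better action, with ties broken arbitrarily. The goal is an $\varepsilon$-optimal action, for $\varepsilon\le1/8$.

### 5.1 Algorithm

Choose $B=\tilde O(d^{3/2}/\varepsilon)$ with $\varepsilon B/4\ge3+4d\rho$, and multiply $\theta^\star$ by $B/4$. Maintain an ellipsoid $\{\theta:\|\theta-\mu\|_\Lambda\le1\}$, initially the ball of radius $B/2$, and write $\mathrm{wd}(z)=\|z\|_{\Lambda^{-1}}$. Each cut below ends the current phase.

**Algorithm 2 (One phase).**

1. If $\|\mu\|_2>B/2$, cut with $\langle\theta-\mu,\mu\rangle\le0$. Otherwise let $a_0=\mathrm{Opt}(\mu)$ and start with no rungs.
2. Draw $O(q^{-1}\log(dB/\delta))$ samples from $\mathsf{Perturb}$ with $g_j(\theta)=4+\langle\theta,a_0-a_j\rangle$, and call $\mathrm{Opt}$ on the admissible ones. If a returned action has a gap at distance at least $1$ from the gaps of $a_0,\dots,a_k$, insert it as a rung and repeat this step.
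3. Each returned $x$ now has a partner $a_j$, with $j\ge0$, such that $|\langle\mu,x-a_j\rangle|<1$. If some such pair has $\mathrm{wd}(x-a_j)\ge4d$, compare it and cut with $\langle\theta,\text{loser}-\text{winner}\rangle\le1$.
4. Otherwise compare all pairs $(a_{j-1},a_j)$. If some $a_j$ beats $a_{j-1}$, cut in the same way. If none does, output $a_0$.

### 5.2 Analysis

**Theorem 5.** *With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal action. It uses $\tilde O(d^{7/2}/\varepsilon)$ comparisons and $(d/\varepsilon)^{\tilde O(\log(d/\varepsilon))}\log(2/\delta)$ oracle calls. Conversely, for small $\varepsilon$ and some $d\le1/\varepsilon$, success probability $1/2$ requires $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$ calls, however many comparisons are made.*

The proof is in Appendix D.

## 6 Conclusion

A linear planner suffices for regret polynomial in the reward scale, at a cost of $\exp((\log B)^{2+o(1)})$ calls. The result is asymptotic: our constants and powers of $\log\log B$ are far too large for practice. We have also not optimized the polynomial in the regret bound. It remains open whether the $\log\log B$ factors can be removed, and what approximate planners can achieve.

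## A Proof of Theorem 1

### A.1 Notations and the sampler

Let $D=\max\{D_0,\lceil\log_2 8B\rceil\}$, where $D_0$ is a sufficiently large absolute constant. Set
$$L=\log_2D,\qquad C=L^{10},\qquad h=\lceil76L\rceil,\qquad\rho=D^{19}\sqrt d .$$
Implied constants in this appendix are absolute and do not depend on $D_0$. By prepending copies of the constant function $4$, we may assume $k=2^{D-2}$.

**Staircases.** A *level* is a number $4(1+1/C)^i\le2B$ with integer $i\ge0$. There are $S=O(CD)\le D^2$ levels. A *staircase* is a nondecreasing sequence of levels $\hat g_1,\dots,\hat g_k$. Its *segments* are the maximal runs of indices with equal level. A point $\theta\in K$ *fits* the staircase if $\hat g_j\le g_j(\theta)\le(1+1/C)\hat g_j$ for all $j$.

Define the linear forms $r_j(\theta)=C(g_j(\theta)-g_j(0))/(2\hat g_j)$. Let $\delta_j=r_j$ at the first index of a segment, and $\delta_j=r_j-r_{j-1}$ elsewhere.

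**Layouts.** Take a complete binary tree with $2^D$ leaves, and identify each node with its interval of leaves. Let $\mathbf 1_v$ be the indicator of the path from the root to $v$. A node counts as its own ancestor.

A *layout* assigns to the indices $j=1,\dots,k$ consecutive blocks of $\omega_j\ge1$ leaves, from left to right. The *tip* $t(j)$ is a largest node inside block $j$, so $|t(j)|\ge\omega_j/4$. Define the injective linear map
$$E\theta=\Big(\sum_j\delta_j(\theta)\mathbf 1_{t(j)},\ D^{-9}\Lambda^{1/2}\theta\Big)\in\mathbb R^{\text{nodes}}\oplus\mathbb R^d .$$
Let $E^+$ be its pseudoinverse, $P=EE^+$ the orthogonal projection onto its range, and $A=I-P$.

Let $I_j$ be the union of the blocks from the start of $j$'s segment through $j$. The maximal nodes inside $I_j$ form a set $F_j$ of at most $2D$ disjoint nodes. Writing $F_jx=\sum_{w\in F_j}x_w$, we have
$$F_jE\theta=r_j(\theta).\tag{2}$$

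**Links and patches.** Nodes $v,v'$ are *linked* if $|A_{wv}|,|A_{wv'}|\ge D^{-12}$ for some node $w$. Rows and columns of $A$ have norm at most one, so each node is linked to at most $D^{48}$ nodes.

A *move* goes from a node to an ancestor, to a descendant at most $h$ levels below, or to a linked node. There are $D^{O(1)}$ moves from each node.

Fix a large absolute constant $c_0$. Consider a list of $\lceil c_0LD\rceil$ nodes in which every entry after the first can be reached within ten moves from an earlier entry. Its *patch* is the set of nodes reachable within ten moves from the list. There are $\exp(O(L^2D))$ such lists, and each patch has $D^{O(1)}$ nodes.

**The procedure $\mathsf{Perturb}$.** Each discrete object below is guessed by choosing its description uniformly at random.

1. Guess a staircase. Find a point $\theta_0$ that fits it, by convex quadratic programming. If none exists, return $\mu$.
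2. Guess one of the $D^{26}$ layouts of Lemma 7 below.
3. Guess $\lceil c_0L^4S\rceil$ patches. Let $U$ consist of their nodes and all ancestors of these.
4. Guess $\hat x$ as $1/D$ times a sum of at most $c_0L^9DS$ vectors $\pm\mathbf 1_v$ with $v\in U$.
5. Draw $\xi'\sim\mathcal N(0,D^{-2}I)$ on all coordinates and, independently, $\xi''\sim\mathcal N(0,D^{-1}I)$ on the coordinates in $U$. With $\xi=\xi'+\xi''$, return
$$u=\theta_0+E^+(\hat x+\xi).$$

There are at most $(k+1)^S$ staircases, and $|U|\le D^{O(1)}$. Hence any prescribed outcome of the guesses has probability at least
$$\exp(-O(L^{10}DS))=\exp(-O(L^{20}D^2)).\tag{3}$$

### A.2 Supporting lemmas

**Lemma 6 (Rounding).** *Let $\alpha$ be a vector on the nodes and $N\ge1$. There is $\hat\alpha$ with entries in $\mathbb Z/N$, supported within the support of $\alpha$, such that $\|\hat\alpha\|_1\le\|\alpha\|_1$ and*
$$\Big\|\sum_v(\alpha_v-\hat\alpha_v)\mathbf 1_v\Big\|_2^2\le8D\|\alpha\|_1/N .$$

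*Proof.* Treat the positive and negative parts separately. List the nodes in depth-first order, round the cumulative sums down to multiples of $1/N$, and take differences. Coordinate $w$ of $\sum_v\alpha_v\mathbf 1_v$ is a sum over the subtree of $w$, which is an interval in this order. The error therefore has sup norm at most $2/N$. Its $\ell_1$ norm is at most $2(D+1)\|\alpha\|_1$. Multiply the two bounds. ∎

Call a node *bad* if it is linked to a node at least $h$ levels higher. Call an index $j$ *bad* if $t(j)$ has a bad ancestor.

**Lemma 7 (Layouts).** *Given a staircase, one can compute $D^{26}$ layouts such that every set of at most $D^{24}$ indices contains no bad index in at least one of them.*

*Proof.* Start with all $\omega_j=1$. To obtain the next layout, double $\omega_j$ for every bad $j$.

Tips are disjoint and $|t(j)|\ge\omega_j/4$. The bad indices therefore have total weight at most
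$$4\sum_{v\text{ bad}}|v|\le4D^{48}2^{-h}\sum_{v'}|v'|=4D^{48}2^{-h}(D+1)2^D\le D^{-26}k .$$
After $D^{26}$ steps the total weight is at most $2k<2^D$, so the blocks always fit. It follows that each index is bad at most $D$ times. A set of $D^{24}$ indices thus rules out at most $D^{25}$ layouts. ∎

**Particles.** Fix $\theta^\star\in K$, a staircase that it fits, and the corresponding $\theta_0$. Put $\Delta=\theta^\star-\theta_0$. On each segment, $r_j(\Delta)$ is a difference of two nondecreasing sequences in $[0,1/2]$. Hence $\sum_j|\delta_j(\Delta)|\le1$ on that segment.

Apply Lemma 6 to these coefficients, segment by segment, with $N=D^{22}$. The rounding depends only on the order of the indices, so it is the same for all layouts. It produces signed *particles* of mass $1/N$, with at most $N$ in each segment. We identify a particle with the path from the root to its tip.

There are at most $D^{24}$ particles, so by Lemma 7 we can fix a layout in which none has a bad index. Let $c$ be the sum of their vectors $\pm\mathbf 1_{t(j)}/N$. Then
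$$\|E\Delta-c\|_2\le S\sqrt{8D/N}+2D^{-9}\le D^{-8},\qquad\|c\|_1\le2D^3.\tag{4}$$

**Bundles and routes.** A node is *occupied* if it lies on a particle. For a node $w$, the set of occupied $v$ with $|A_{wv}|\ge D^{-12}$ is called a *bundle* when it is nonempty. Nodes in a bundle are pairwise linked and not bad, so their depths differ by less than $h$.

Let $m(b)$ be the mass of the particles meeting bundle $b$, and set
$$\mathrm{len}(b)=\frac1{D\,m(b)} .$$
A *route* is a sequence of steps between occupied nodes. A step to the parent has length zero, and a step within a bundle $b$ has length $\mathrm{len}(b)$. The next lemma shows that whatever short routes can reach is cheap to describe.

**Lemma 8 (Forests).** *Let $Z$ be a set of occupied nodes and $\mathcal B$ a family of bundles. Suppose the particles meeting these bundles have total mass at most $m$. For any $\ell>0$, there is a rooted forest, with vertices labeled by nodes, such that:*

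- *its roots are $Z$, and it has $O(LD\ell m)$ other vertices;*
- *each child is reachable within five moves from its parent;*
- *every node reached from $Z$ by a route of length at most $\ell$ using only bundles of $\mathcal B$ is reachable within five moves from some vertex.*

*Proof.* All routes here use only $\mathcal B$. Let $s(b)$ be the length of a shortest route from $Z$ to a node of $b$, and keep the bundles with $s(b)+\mathrm{len}(b)\le\ell$. If $2^i\le\mathrm{len}(b)<2^{i+1}$, place $b$ in the bucket $(i,\lfloor s(b)/2^i\rfloor)$.

Scan each bucket in decreasing order of the depth of a bundle's deepest node. Select a bundle if it shares no particle with one already selected from that bucket. Each selected bundle becomes a vertex, labeled by any of its nodes.

For each $i$ there are at most $2\ell/2^i$ buckets, each with at most $mD2^{i+1}$ selected bundles. Lengths lie in $[D^{-3},D^{21}]$, so there are $O(L)$ values of $i$. This gives the vertex count.

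Every kept bundle $b$ shares a particle with a selected bundle $\bar b$ from the same bucket that is at least as deep. From the label of $\bar b$, three moves reach any node of $b$: a link to the shared particle, a move along it, and another link. The middle move either goes up or descends at most $h$ levels. A fourth move reaches the end of any route whose last bundle is $b$. The end of a route with no bundle is one move from $Z$. This proves the last property.

To choose the parent of a selected bundle $b$, take a shortest route to it. If the route uses no bundle, choose its source. Otherwise let $b'$ be its last bundle and choose $\overline{b'}$, from which five moves reach the label of $b$. Since $s(\overline{b'})<s(b')+\mathrm{len}(b')\le s(b)$, no cycle arises. ∎

### A.3 The decomposition

For a function $\lambda$ on occupied nodes and a particle $p=(v_0,\dots,v_n)$ with tip $v_n$, define its variation
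$$\mathrm{var}_p(\lambda)=|\lambda(v_n)|+\sum_{i<n}|\lambda(v_i)-\lambda(v_{i+1})|.$$
Products of functions on nodes are taken coordinatewise.

**Lemma 9.** *There is a function $\psi$ on occupied nodes with $\|\psi c\|_2\le2D^{-3/2}$ such that $1-\psi$ is a convex combination of functions $\lambda$ with values in $[0,2D^6]$, each satisfying:*

- *(a) on every bundle $b$, the values of $\lambda$ differ by at most $O(L^4)\,\mathrm{len}(b)$;*
- *(b) the particles of each segment satisfy $N^{-1}\sum_p\mathrm{var}_p(\lambda)=O(L^9)$;*
- *(c) the support of $\lambda$ is covered by $O(L^4S)$ patches.*

*Proof.* **Step 1: scales.** Let $\mathrm{in}_v(t)$ be the mass of the particles whose tips have a route of length at most $t$ to $v$. Define
$$\mathrm{rad}(v)=\min\{t\ge1:\ t\cdot\mathrm{in}_v(t)\ge1\}.$$
A route of length $\ell$ from $v$ to $v'$ gives $\mathrm{rad}(v')\le\mathrm{rad}(v)+\ell$. So $\mathrm{rad}$ does not increase toward the root, and it varies by at most $\mathrm{len}(b)$ on a bundle $b$.

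Let $R$ range over $8,16,32,\dots,R_{\max}$, where $D^6\le R_{\max}\le2D^6$. Take the piecewise linear hat functions with these knots, extended as constants beyond the end knots. Let $\psi_R(v)$ be the hat at $R$ evaluated at $\mathrm{rad}(v)$. These functions sum to one, and the hat at $R$ has slope at most $2/R$.

Set $\psi=\psi_{R_{\max}}$. On its support, $|c_v|\le\mathrm{in}_v(R_{\max}/2)\le2D^{-6}$. Together with (4), this gives $\|\psi c\|_2^2\le4D^{-3}$.

We will write each remaining $\psi_R$ as an average of functions with values in $[0,R]$ that satisfy (a)–(c) with one less power of $L$. Summing one such function for each of the $O(L)$ scales then proves the lemma.

**Step 2: a global forest.** Fix $R<R_{\max}$. Every node with $\mathrm{rad}(v)\le4R$ has $\mathrm{in}_v(4R)\ge1/(4R)$. There are $D^{O(1)}$ occupied nodes, and the total mass is at most $S$. By random sampling and a union bound, some $O(RSL)$ tips reach all these nodes by routes of length at most $4R$.

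Lemma 8 gives a forest $\mathcal F$ with $O(RSL)$ roots and $O(LDRS)$ vertices. Every node with $\mathrm{rad}(v)\le4R$ is within five moves from $\mathcal F$.

For $R=8$, use $\psi_8$ itself. Properties (a) and (b) follow from Step 1. For (c), cut the Euler tours of $\mathcal F$ into runs of $D$ steps. Each run visits a connected subtree and so defines a patch. From now on let $R\ge16$.

**Step 3: ranking the particles.** Let $V=\{v:R/4\le\mathrm{rad}(v)\le4R\}$, and consider only particles that meet $V$. Each meets it in a contiguous stretch, from a lowest node $\mathrm{low}(p)$ to a highest node $\mathrm{top}(p)$.

Write $p\to p'$ if some route of length at most $R/8$ leads from $\mathrm{low}(p)$ to $\mathrm{top}(p')$. For fixed $p'$, such particles $p$ have mass at most $\mathrm{in}_{\mathrm{top}(p')}(R/8)\le8/R$. By double counting, in any family at least half of the particles point to mass at most $16/R$ within the family.

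Remove those particles repeatedly, and let $\mathrm{rk}(p)\ge1$ be the round in which $p$ is removed. There are $O(L)$ ranks, and
$$\mathrm{mass}\{p':\ p\to p',\ \mathrm{rk}(p')\ge\mathrm{rk}(p)\}\le16/R.\tag{5}$$

**Step 4: cells.** Let $Q$ be a large constant multiple of $L$. Put $H=Q\max_p\mathrm{rk}(p)=O(L^2)$ and $a=R/(8(H+3))$. Call a bundle *short* if it lies in $V$ and has length at most $a$. Let $\mathrm{dist}$ denote the length of a shortest route that stays in $V$ and uses only short bundles.

Draw independent exponential variables $X_p$ of mean one. For $v\in V$, define
$$y_p(v)=\frac{\mathrm{dist}(\mathrm{low}(p),v)}a+Q\,\mathrm{rk}(p)-X_p,\qquad y(v)=\min_py_p(v),\qquad\mathrm{ex}_p(v)=y_p(v)-y(v).$$

For fixed $v$, the probability that more than $n$ particles have $\mathrm{ex}_p(v)\le4$ is at most $(1-e^{-4})^n$. To see this, condition on the $(n+1)$st smallest value and on which $n$ particles lie below it. By memorylessness, their distances below that value are independent and dominate exponential variables of mean one. All $n$ distances would have to be at most $4$.

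By a union bound, we can therefore fix the shifts so that every $X_p\le Q-5$ and
$$\#\{p:\mathrm{ex}_p(v)\le4\}=O(L)\quad\text{for every }v\in V.\tag{6}$$
In particular, $0<y(v)\le H$.

Define the *cell* $V_p=\{\mathrm{ex}_p<1\}$ and its enlargement $V_p^+=\{\mathrm{ex}_p\le3\}$. Let $m_p$ be the mass of the particles meeting $V_p^+$. We need three facts.

*First, $m_p\le16/R$.* If $p'$ meets $V_p^+$ at $v$, then $y_p(v)\le Q\,\mathrm{rk}(p')+3$. Since $X_p\le Q-5$, this forces $\mathrm{rk}(p')\ge\mathrm{rk}(p)$. It also forces $\mathrm{dist}(\mathrm{low}(p),v)\le a(H+3)=R/8$, so $p\to p'$. Now apply (5).

*Second, each particle meets $O(L^3)$ enlarged cells.* Going up its stretch, $y$ and all $y_p$ are nonincreasing. Split the stretch into $O(H)$ parts according to $\lceil y\rceil$. If $\mathrm{ex}_p\le3$ somewhere in a part, then $\mathrm{ex}_p\le4$ at the top of that part. Now apply (6).

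*Third, each cell has a small tree.* Let $v\in V_p$. By the triangle inequality, every node on a shortest route from $\mathrm{low}(p)$ to $v$ has excess at most $\mathrm{ex}_p(v)$. Excess varies by at most $2$ on a short bundle, so all bundles on this route lie in $V_p^+$. Lemma 8 thus gives a tree rooted at $\mathrm{low}(p)$, with $O(LDRm_p)$ other vertices, from which all of $V_p$ is within five moves.

**Step 5: grouping and coloring.** Attach each cell $V_p$ to a vertex of $\mathcal F$ from which $\mathrm{low}(p)$ is within five moves. Follow the Euler tour of each tree of $\mathcal F$, listing the attached cells at the first visit to each vertex. Give a tour step weight $1/D$ and a cell weight $Rm_p\le16$.

Cut each tour into consecutive *groups* of weight at most $17$, all but the last having weight at least $1$. The second fact gives $\sum_pm_p=O(L^3S)$, so there are $O(L^3RS)$ groups.

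The cells of a group lie in a single patch. Indeed, the group visits a connected subtree with $O(D)$ vertices. List these from the top down, followed by the non-root vertices of the cells' trees, of which there are $O(LD)$. Omitting the roots $\mathrm{low}(p)$ raises the number of moves needed from five to at most ten.

Color the groups independently and uniformly with $R$ colors, and give each cell the color of its group. Let $m_{p,s}$ be the part of $m_p$ that comes from segment $s$. For a fixed color and segment, the *load* is $R\sum_pm_{p,s}$, summed over the cells of that color.

A load has mean $O(L^3)$, and each group contributes at most $17$ to it. By Chernoff's bound and a union bound over $D^{O(1)}$ events, there is a coloring in which all loads are $O(L^3)$ and each color has $O(L^3S)$ groups. Fix this coloring.

**Step 6: the functions.** On $V$, let $\varphi_p=\max\{0,1-\mathrm{ex}_p\}$ and $\pi_p=\varphi_p/\sum_{p'}\varphi_{p'}$. The denominator is at least one, so
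$$\sum_p|\pi_p(v)-\pi_p(v')|\le2\sum_p|\varphi_p(v)-\varphi_p(v')|.\tag{7}$$
For each color, let $\lambda=R\,\psi_R\sum_p\pi_p$, summing over the cells of that color, and let $\lambda=0$ outside $V$. These $R$ functions take values in $[0,R]$ and average to $\psi_R$. Step 5 gives (c).

For (a), first suppose $\mathrm{len}(b)>a$. Then the oscillation of $\lambda$ on $b$ is at most $R=O(L^2)\,\mathrm{len}(b)$. If instead $\mathrm{len}(b)\le a$ and $\psi_R$ is nonzero somewhere on $b$, then $b$ lies in $V$ and is short. Each $\varphi_p$ varies by at most $2\,\mathrm{len}(b)/a$ on $b$. By (6), (7) and the slope bound on the hat, $\lambda$ varies by $O(L^3)\,\mathrm{len}(b)$.

For (b), note that $\varphi_p=\max\{0,\,1+y-\min\{y_p,H+1\}\}$. By monotonicity, it has variation $O(H)$ along any stretch. Only $O(L^3)$ of the $\varphi_p$ are nonzero on a stretch, so (7) gives $\mathrm{var}_{p'}(\lambda)=O(RL^5)$ for every particle $p'$. This variation is zero unless $p'$ meets a cell of the chosen color. By the load bound, such particles have mass $O(L^3/R)$ in each segment. The sum in (b) is therefore $O(L^8)$. ∎

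### A.4 Bounding the success probability

**Choosing the target.** Let $e=(E\Delta-c)+\psi c$. Then $\|e\|_2\le1/D$ and $E\Delta=(1-\psi)c+e$. By linearity, some $\lambda$ from Lemma 9 gives a vector $x=\lambda c$ with
$$\langle E^+(x+e),z\rangle\ge\langle\Delta,z\rangle.\tag{8}$$

**The effect of projection.** Only particles of $j$'s segment meet $F_j$, and each meets it at most once. Property (b) therefore gives $|F_jx|=O(L^9)$.

For a node $w$, let $\bar\lambda$ be any value of $\lambda$ on the bundle $b$ of $w$, or zero if $w$ has no bundle. Write
$$(Ax)_w=\bar\lambda\,(Ac)_w+\sum_vA_{wv}(\lambda(v)-\bar\lambda)c_v .$$
Since $AE\Delta=0$, (4) bounds the first term by $2D^6\cdot D^{-8}$. Nodes outside $b$ contribute at most $D^{-12}\cdot2D^6\cdot2D^3$. A particle has at most $h$ nodes in $b$, so by (a) the nodes in $b$ contribute at most
$$O(L^4)\,\mathrm{len}(b)\cdot h\,m(b)=O(L^5/D).$$
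Summing over $w\in F_j$ gives $|F_jAx|=O(L^5)$. Also $|F_jPe|\le\sqrt{2D}/D$. Hence
$$\max_j|F_jP(x+e)|=O(L^9).\tag{9}$$

**The guesses.** By (c), there is a guess of $U$ that contains the support of $\lambda$. Telescoping along each particle and using (b) gives $x=\sum_{v\in U}\alpha_v\mathbf 1_v$ with $\|\alpha\|_1=O(L^9S)$. Lemma 6, with $D$ in place of $N$, gives a permitted guess $\hat x$ such that $x-\hat x$ is supported on $U$ and $\|x-\hat x\|_2^2=O(L^9S)$.

Condition on these guesses. If $\Xi$ is the covariance of $\xi$, then
$$\|x+e-\hat x\|_{\Xi^{-1}}^2\le2D\|x-\hat x\|_2^2+2D^2\|e\|_2^2=O(L^9DS).\tag{10}$$

**The noise.** We claim that, with probability at least $1/2$,
$$\|P\xi\|_2\le3\sqrt d\qquad\text{and}\qquad\max_j|F_jP\xi|=O(\sqrt L).\tag{11}$$
The first bound fails with probability at most $1/9$, because $P$ has rank $d$ and $\Xi\preceq I$. Each $F_jP\xi'$ has variance at most $2/D$, so a union bound over $k\le2^D$ indices bounds all of them by $O(1)$.

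For $\xi''$, let $W$ be the set of nodes $w$ at which $(P\xi'')_w$ has variance above $D^{-4}$. The variances sum to at most $|U|$, so $|W|\le D^{O(1)}$. The sum of $P\xi''$ over $F_j\setminus W$ has standard deviation at most $2/D$, and the same union bound applies.

Each node belongs to $F_j$ for an interval of indices $j$. Hence $F_j\cap W$ takes at most $2|W|+1$ values. Each corresponding sum has variance at most $2$, so their maximum is $O(\sqrt L)$. Allowing failure probability $1/9$ in each of the three union bounds proves the claim.

**Conclusion.** Suppose first that the sampler used $x+e$ in place of $\hat x$. The event (11) is symmetric in $\xi$. With probability at least $1/4$, it therefore holds together with $\langle E^+\xi,z\rangle\ge0$. In that case:

- Property (iii) follows from (8).
- By (2), (9) and (11), $|r_j(u-\theta_0)|=O(L^9)\le C/4$. Thus $g_j(u)\ge\hat g_j/2\ge2$, which is (ii).
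- We have $\|u-\theta_0\|_\Lambda\le D^9\|P(x+e+\xi)\|_2\le D^9(4D^9+1+3\sqrt d)\le\rho-1$, which gives (i).

Let $\mathbb Q=\mathcal N(x+e,\Xi)$ and $\mathbb P=\mathcal N(\hat x,\Xi)$. For any event $\mathcal E$, Cauchy–Schwarz gives
$$\mathbb Q(\mathcal E)^2\le\mathbb P(\mathcal E)\exp\big(\|x+e-\hat x\|^2_{\Xi^{-1}}\big).$$
By (10), the actual sampler succeeds with conditional probability at least $\exp(-O(L^9DS))$. Multiplying by (3) proves Theorem 1. ∎

## B Proof of Theorem 2

Gaps lie in $[0,2B]$, so there are at most $2B$ rungs and at most $1+(2B+1)M$ oracle calls per round.

### B.1 Statistical upper bounds

Let $p_t=\sigma(\langle\mu_t,z_t\rangle)$ and $J_t=(p_t-o_t)^2\min\{1,\mathrm{wd}_t(z_t)^2\}$.

**Lemma 10.** *We always have $\sum_tJ_t\le G$. With probability at least $1-1/T$, we have $\|\mu_t-\theta^\star\|_{\Sigma_t}\le\beta$ for all $t\le T$.*

*Proof.* Put $s_t=\|f_t\|^2_{\Sigma_t^{-1}}=J_t/\beta^2\le1$. Then $\sum_t\ln(1+s_t)=\ln(\det\Sigma_{T+1}/\det\Sigma_1)\le\iota$. This gives $\sum_ts_t\le2\iota$, which is the first claim. It also gives $\sum_t\|f_t\|^2_{\Sigma_{t+1}^{-1}}=\sum_ts_t/(1+s_t)\le\iota$.

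Let $\Phi_t=\|\mu_t-\theta^\star\|^2_{\Sigma_t}$ and $Y_t=\langle f_t,\mu_t-\theta^\star\rangle$. Then $\Phi_1\le1$, and (1) gives
$$\Phi_{t+1}\le\Phi_t+Y_t^2-6Y_t+9\|f_t\|^2_{\Sigma_{t+1}^{-1}}.\tag{12}$$

Condition on everything before $o_t$, and suppose $\Phi_t\le\beta^2$. Write $p^\star=\sigma(\langle\theta^\star,z_t\rangle)$, $\eta=\langle\mu_t-\theta^\star,z_t\rangle$ and $\bar\eta=\eta/\max\{1,\mathrm{wd}_t(z_t)\}$. Then $Y_t=\bar\eta(p_t-o_t)$ and $|\bar\eta|\le\min\{1,|\eta|\}$.

Integrating $\sigma'(s+r)\ge e^{-|r|}\sigma'(s)$ gives $|p_t-p^\star|\ge p^\star(1-p^\star)\min\{1,|\eta|\}/2$. Therefore
$$\mathbb EY_t^2=\bar\eta^2\big((p_t-p^\star)^2+p^\star(1-p^\star)\big)\le3|\bar\eta||p_t-p^\star|=3\,\mathbb EY_t .$$

Let $X_t=(Y_t^2-6Y_t)\mathbb 1\{\Phi_t\le\beta^2\}$. On the event in the indicator, $\mathbb EX_t\le-\mathbb EY_t^2$ and $|X_t|\le7|Y_t|\le7$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we get $\mathbb Ee^{X_t/49}\le1$. By Ville's inequality, all partial sums of the $X_t$ are at most $49\ln T$ with probability at least $1-1/T$. Induction in (12) then gives $\Phi_t\le\beta^2$ for all $t$. ∎

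### B.2 Bounding regret

Let $x^\star$ be an optimal action in the current round. Call a ladder *sound* if $4\le g_1(\theta^\star)\le\dots\le g_k(\theta^\star)$. The bound $g_k(\theta^\star)\le2B$ always holds.

Say that a round *fails* if $\Phi_t>\beta^2$, or if some execution of step 2 with a sound ladder yields no sample satisfying (i)–(iii) for $z=x^\star-a_0$. By Lemma 10, Theorem 1 and the choice of $M$, the expected number of failed rounds is at most $2$. Every round costs at most $4B$. The other rounds fall into four kinds.

**Tie rounds.** Here $x=\mathrm{Opt}(u)$ for an admissible $u$, so $\langle u,x-a_j\rangle\ge\langle u,a_0-a_j\rangle\ge2$. Since $|\langle\mu_t,z_t\rangle|<1$, we get $1\le\langle u-\mu_t,z_t\rangle\le\rho\,\mathrm{wd}_t(z_t)$. Thus $J_t\ge\sigma(-1)^2/\rho^2$, and there are $O(\rho^2G)$ tie rounds.

**Test rounds.** Their expected number is at most $\gamma T$.

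**Rounds reaching step 4 with an unsound ladder.** Suppose $\Phi_t\le\beta^2$. Some $z=a_{j-1}-a_j$ satisfies
$$\langle\mu_t,z\rangle\ge1,\qquad\langle\theta^\star,z\rangle<4,\qquad\langle\mu_t-\theta^\star,z\rangle>1 .$$
The last inequality implies $\mathrm{wd}_t(z)>1$. With probability at least $\gamma\sigma(-4)/(2B)$, this pair is played and $o_t=0$, in which case $J_t\ge1/4$. The expected number of these rounds is therefore $O(BG/\gamma)$.

**Remaining rounds.** The learner plays $(a_0,x)$ with $x$ widest in $\mathcal Y$, and some sample $u$ satisfies (i)–(iii). Since $a_0$ maximizes $\mu_t$,
$$\langle\theta^\star,x^\star-a_0\rangle\le\langle u,\mathrm{Opt}(u)-a_0\rangle\le\langle u-\mu_t,\mathrm{Opt}(u)-a_0\rangle\le\rho\,\mathrm{wd}_t(z_t).$$
Either $x=a_0$, or $x=\mathrm{Opt}(u')$ for an admissible $u'$. In the second case,
$$\langle\theta^\star,a_0-x\rangle\le\langle\theta^\star-u',a_0-x\rangle\le(\rho+1)\,\mathrm{wd}_t(z_t).$$
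So the round costs at most $(3\rho+1)\,\mathrm{wd}_t(z_t)$.

Moreover, $\mathrm{gap}(x)<5$ gives $J_t\ge\sigma(-5)^2\min\{1,\mathrm{wd}_t(z_t)^2\}$. Hence $O(G)$ of these rounds have width above one. By Cauchy–Schwarz, the others cost $O(\rho\sqrt{GT})$ in total.

Adding the four contributions,
$$\mathbb E[\mathrm{Regret}_T]=O\big(\rho\sqrt{GT}+B\rho^2G+B\gamma T+B^2G/\gamma\big).$$
If $T\ge BG$, the last two terms are $O(B^{3/2}\sqrt{GT})$. Otherwise the trivial bound $4BT$ is already of that order. Substituting $G=\tilde O(d^2)$ and $\rho=\tilde O(\sqrt d)$ finishes the proof. ∎

## C Proofs of Theorems 3 and 4

### C.1 The instances

Fix integers $s,h\ge1$ and numbers $\zeta\in(0,1/4]$ and $\Gamma\ge1$. Put $m=2^h-1$, $n=sh$, $d=1+sm$ and $R=5/\zeta$.

A *secret* is a tuple $\tau\in\{0,\dots,m\}^s$. For $1\le i\le s$ and $1\le j\le m$, let $\omega_{ij}=1$ if $j>\tau_i$, and $\omega_{ij}=-1$ otherwise. Binary search for $\tau_i$ reads $h$ of these signs. Let $p_\tau$ equal $\omega$ on the $n$ coordinates read by the $s$ searches, and zero elsewhere. The signs read identify secrets with $\{-1,1\}^n$.

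The reward parameter is $\theta_\tau=(-1,(1-\zeta)\omega)$. The *visible* actions are $0$ and, for all $i,j$,
$$\frac\Gamma\zeta R^{2i-2}(m+j)\,(1,-e_{ij}),\qquad\frac\Gamma\zeta R^{2i-1}(2m+1-j)\,(1,e_{ij}),$$
where $e_{ij}$ is a standard basis vector. The *hidden* action is
$$x_\tau=\frac\Gamma\zeta\big(1-2\zeta,\ p_\tau/n\big).$$
All actions have norm at most $m\Gamma R^{2s}$, and $\|\theta_\tau\|_2\le\sqrt d$. After a rescaling that preserves rewards, the instance is valid for every $B\ge\sqrt d\,m\Gamma R^{2s}$.

**Lemma 11.** *The hidden action has reward $\Gamma$. The visible actions have nonpositive rewards that differ pairwise by at least $\Gamma$, and their order does not depend on $\tau$.*

*Proof.* The first claim follows from $\langle\omega,p_\tau\rangle=n$. A visible action $t(1,\pm e_{ij})$ has cost, meaning negative reward, equal to $t$ times the factor $1\mp(1-\zeta)\omega_{ij}\in[\zeta,2]$.

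Group these actions by their power $R^l$. Within a group, the factor is nondecreasing in $t$, and consecutive values of $t$ differ by at least $\Gamma/\zeta$. So the costs increase with $t$ in steps of at least $\Gamma$. They lie in $[\Gamma R^l(m+1),\,4m\Gamma R^l/\zeta]$, while the costs in the next group are at least $5(m+1)\Gamma R^l/\zeta$. ∎

**Lemma 12.** *If $x_\tau$ is strictly better than every visible action under $u=(-u_0,y)$, then $\langle y,p_\tau\rangle>(1-2\zeta)\,n\|y\|_\infty$.*

*Proof.* Otherwise $\langle u,x_\tau\rangle\le(\Gamma/\zeta)(1-2\zeta)(\|y\|_\infty-u_0)$. If $\|y\|_\infty\le u_0$, the action $0$ is at least as good. If not, some visible action has value $t(\|y\|_\infty-u_0)$ with $t\ge\Gamma/\zeta$, and it is at least as good. ∎

### C.2 Bounding the number of oracle calls

Take $\zeta=1/4$, $\Gamma=2B^{1-\nu}$, $h=\lfloor\frac\nu4\log_2B\rfloor$ and $s=\lfloor\frac\nu8\log_{20}B\rfloor$. For large $B$ we have $d\le B^{\nu/2}$ and $\sqrt d\,m\Gamma R^{2s}\le B$. Also $n=\Omega(\nu^2\log^2B)$.

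Draw $\tau$ uniformly. The action set consists of the visible actions and $x_\tau$. The oracle breaks ties by a fixed rule that favors visible actions.

Consider an ideal run in which the oracle ignores $x_\tau$ and comparisons of distinct actions follow the order of Lemma 11. This run is independent of $\tau$.

Fix one of its queries $(-u_0,y)$. The signs read by binary search are independent and uniform, and each coordinate read is determined by the earlier signs. Thus $\langle y,p_\tau\rangle$ is a sum of $n$ martingale differences bounded by $\|y\|_\infty$. By Azuma's inequality and Lemma 12, the real oracle would return $x_\tau$ with probability at most $e^{-n/8}$.

A real comparison contradicts the fixed order with probability at most $e^{-\Gamma}$. If the learner makes at most $e^{n/8}/4$ calls, the two runs can therefore be coupled to agree with probability at least $3/4-Te^{-\Gamma}\ge1/2$. When they agree, every round costs at least $2\Gamma$. The expected regret is thus at least $\Gamma T$ for some $\tau$, which proves Theorem 3. ∎

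### C.3 Bounding the running time

Given a 3-CNF formula with $n$ variables, let $h=\lceil\sqrt{n\log n}\rceil$ and $s=\lceil n/h\rceil$. Add dummy variables so that $n=sh$, and take $\zeta=1/(2n)$ and $\Gamma=n$. Then $B=\sqrt d\,m\Gamma R^{2s}=2^{\Theta(\sqrt{n\log n})}$, so $\log^2B/\log\log B=\Theta(n)$.

The action set consists of the visible actions and all $x_\tau$ whose secret satisfies the formula. By Lemma 12, $x_\tau$ can beat the visible actions only if $\langle y,p_\tau\rangle>(n-1)\|y\|_\infty$. All $n$ terms of this inner product must then be positive, so the only candidate is found by following the signs of $y$. Linear optimization therefore takes polynomial time.

Suppose a learner as in Theorem 4 exists. Choose $T=\mathrm{poly}(B)$ so that its regret bound is below $\Gamma T/2$. If $\tau$ satisfies the formula, then under $\theta_\tau$ the learner plays some hidden action with probability at least $3/4$. Until it does, its feedback can be simulated from the fixed order, with total error probability $Te^{-n}=o(1)$.

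Any hidden action reveals a satisfying assignment, which can be checked. The simulation, cut off at the learner's time bound, thus decides 3-SAT with bounded error in time $2^{o(n)}$. This contradicts rETH. ∎

## D Proof of Theorem 5

Every cut keeps the ball of radius $1/2$ around $\theta^\star$, because action differences have norm at most $2$ and $\|\theta^\star\|_2\le B/4$. Every retained halfspace lies inside one of the form $\langle\theta-\mu,z\rangle\le\mathrm{wd}(z)/(2d)$.

By the shallow-cut lemma (Grötschel et al., 1988, Section 3.3), the part of the ellipsoid in such a halfspace lies in a computable ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/d)}$. There are therefore $O(d^2\log B)$ phases. Each has at most $B+1$ executions of step 2 and at most $B$ comparisons. This gives the resource bounds.

With probability at least $1-\delta$, every execution of step 2 with $\theta^\star\in K$ yields a sample $u$ satisfying (i)–(iii) for $z=x^\star-a_0$. When the algorithm stops, the comparisons in step 4 certify that $\theta^\star\in K$. Let $x=\mathrm{Opt}(u)$ have partner $a_j$. Property (ii) gives $\langle u,a_j-a_0\rangle\le2$, so
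$$\langle\theta^\star,x^\star-a_0\rangle\le\langle u,x-a_j\rangle+2\le1+\rho\,\mathrm{wd}(x-a_j)+2\le3+4d\rho\le\varepsilon B/4 .$$
Undoing the scaling shows that $a_0$ is $\varepsilon$-optimal.

For the lower bound, use the instances of Appendix C.2 with $B=1/\varepsilon$ and $\nu=1/2$, and divide the reward parameter by $B$. Only the hidden action is $\varepsilon$-optimal. Noiseless comparisons between visible actions reveal nothing about $\tau$, so an algorithm with $Q$ oracle calls finds the hidden action with probability at most $Qe^{-n/8}$. Since $n=\Omega(\log^2(1/\varepsilon))$, the claim follows. ∎
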